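# A Lower Bound for Aligned Majority Votes under Every Bounded Loss, and When It Is Attained

Claude

*Autonomous unpublished manuscript*

## Abstract

Germain et al. (2011) proved a PAC-Bayes bound with no KL term for aligned majority votes of sample-compressed classifiers, under polynomial losses with non-negative coefficients. We ask how small such a bound can be for an arbitrary bounded loss. We study the expected two-sided deviation between true and empirical loss, uniformly over aligned posteriors, with $m$ examples, compression size $l\le m/2$, and priors that treat the training indices symmetrically. For every loss we prove a lower bound given by an explicit modulus of continuity. It is attained, up to a constant, for the polynomial losses above. It is attained for *all* losses, with a single constant, exactly when $l=0$ or $l$ is at least of order $m^{2/3}$. For $1\le l\le\sqrt m$, some non-convex loss exceeds it by a factor of order $m^{1/10}$, and no loss exceeds it by more than order $m^{1/8}$.

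## 1. Introduction

A posterior is *aligned* on a prior if it differs from the prior only by moving weight between each classifier and its complement. Germain et al. (2011, Theorem 5) showed that such posteriors satisfy a risk bound with no Kullback-Leibler divergence. Suppose each voter is reconstructed from at most $l$ of the $m$ training examples, and the loss is a polynomial of degree $d$ in the negative margin, with non-negative coefficients summing to one. Their bound is then of order $\sqrt{(ld+\ln m)/m}$, provided $ld\le m/2$. Both the rate and the class of losses come from the proof technique, and we ask how far each can be improved.

Later KL-free bounds treat the first two moments of the margin (Germain et al., 2015). For data-independent voters, the contraction principle (Ledoux & Talagrand, 1991) covers Lipschitz losses. For voters trained on subsamples of size $l$ and combined with learned weights, Foster et al. (2019) cover Lipschitz losses at a rate no better than $\sqrt{l/m}$. The closest optimality results concern zero-one margin bounds over a fixed set of voters (Grønlund et al., 2019; Larsen & Schalburg, 2025) or a single compressed classifier (Hanneke & Kontorovich, 2019).

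We first prove a lower bound for each bounded loss. Let $u$ be the weight of the voters that err on an example. No uniform bound can be smaller, up to a constant, than the variation of the loss over a step of length
$$\frac{\min(u,1-u)}{\sqrt m}+\frac lm .$$
The first term is what the posterior can memorize, and the second is what the voters can memorize. For the polynomial losses above, this determines the optimal rate: $\sqrt{ld/m}$ can be replaced by $ld/m+1/\sqrt m$, and in general by nothing smaller.

We then ask whether these are the only ways to overfit. For $l=0$ they are, for every bounded loss and with no logarithmic factor. In particular, a loss admits the rate $1/\sqrt m$ if and only if it is Lipschitz in the log-odds $\ln\frac u{1-u}$. The lower bound is also attained for every bounded loss when $l\ge m^{2/3}$. In between, we construct a third way to overfit, in which the voters and the posterior cooperate. It costs a power of $m$ already at compression size one. At $l=\sqrt m$ it gives a 1-Lipschitz loss with deviation at least of order $m^{-2/5}$, although the linear loss has deviation $O(m^{-1/2})$.

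All results concern expected two-sided deviations under priors that are symmetric in the training indices. The loss in the last construction is non-convex and depends on $m$ and $l$. We determine the range of $l$ in which the extra cost occurs, but only bracket its exponent.

## 2. Aligned Votes under General Losses

Examples $z=(x,y)\in\mathcal X\times\{-1,+1\}$ are drawn from a distribution $D$, and $S=\langle z_1,\dots,z_m\rangle\sim D^m$. Throughout, $m\ge16$ and $0\le l\le m/2$. The letter $C$ denotes universal constants, $I(\cdot)$ is the indicator, and $[n]=\{1,\dots,n\}$. Losses and suprema are assumed measurable.

A sample-compressed classifier $h^\sigma_{S_{\mathbf i}}:\mathcal X\to\{-1,+1\}$ is produced by a fixed reconstruction function from a subsequence $S_{\mathbf i}$ and a message $\sigma$. Its complement is also available as a voter. The prior $P$ draws an index set $\mathbf i$ with $|\mathbf i|\le l$, and then draws $\sigma$ from a law that depends only on $S_{\mathbf i}$. We call $P$ *symmetric* if the probability of $\mathbf i$ depends only on $|\mathbf i|$. The prior that Germain et al. (2011) use for kernel methods is symmetric.

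**Aligned posteriors.** An aligned posterior $Q$ is described by a function $w(\mathbf i,\sigma)\in[-1,1]$, chosen after seeing $S$. It divides the prior weight of each pair $\pm h^\sigma_{S_{\mathbf i}}$ in proportions $(1\pm w)/2$. The weight of the voters that err on $z$ is therefore
$$W_Q(z)=\tfrac12\mathop{\mathbf E}_{(\mathbf i,\sigma)\sim P}\big|w(\mathbf i,\sigma)-y\,h^\sigma_{S_{\mathbf i}}(x)\big|. \tag{1}$$

**Losses.** The margin is $1-2W_Q$, so we write a margin loss as a bounded function $\zeta:[0,1]\to\mathbb R$ of $W_Q$. Its true and empirical values are
$$\zeta_D^Q=\mathop{\mathbf E}_{z\sim D}\zeta(W_Q(z)),\qquad \zeta_S^Q=\frac1m\sum_{j=1}^m\zeta(W_Q(z_j)).$$

**Definition 1.** *The* optimal deviation *of $\zeta$ is*
$$\Delta_{m,l}(\zeta)=\sup\ \mathop{\mathbf E}_{S\sim D^m}\ \sup_{Q\text{ aligned on }P}\big|\zeta_D^Q-\zeta_S^Q\big|,$$
*where the outer supremum is over $\mathcal X$, $D$, reconstruction functions and symmetric priors. With $\bar u=\min(u,1-u)$ and $\varrho(u)=\bar u/\sqrt m+l/m$, the* modulus *of $\zeta$ is*
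$$\omega_{m,l}(\zeta)=\sup_{|u-u'|\le\varrho(u)}|\zeta(u)-\zeta(u')|+\frac{\sup\zeta-\inf\zeta}{\sqrt m}.$$

All our examples have label $y=+1$ and are built with the next lemma. Its random threshold is the device by which Germain et al. (2011) represent similarity functions. The use of Grothendieck's inequality to turn inner products into votes is familiar from Linial & Shraibman (2009).

**Lemma 2.** *Let $\tau\in[0,1]$ and $g(S_{\mathbf i},x)\in[0,1]$. Let $\mathbf a_S$ and $\mathbf b_x$ be vectors of Euclidean norm at most one, and suppose that $\mathcal X$ is finite if $\tau>0$. There are a reconstruction function and a symmetric prior such that, for every $S$, some aligned $Q$ satisfies*
$$W_Q(x)=(1-\tau)\mathop{\mathbf E}_{|\mathbf i|=l}g(S_{\mathbf i},x)+\frac\tau2+\frac\tau4\langle\mathbf a_S,\mathbf b_x\rangle\quad\text{for all }x .$$

*Proof.* Let $\mathbf i$ be a uniform set of size $l$. With probability $1-\tau$, the message is a uniform $\sigma\in[0,1]$. The voter outputs $-1$ exactly when $\sigma<g(S_{\mathbf i},x)$, and we set $w=1$.

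The real Grothendieck constant is less than 2 (Krivine, 1979). Hence the finite matrix $\frac12\langle\mathbf a_S,\mathbf b_x\rangle$ is a convex combination of rank-one sign matrices. That is, it equals $\mathbf E_\sigma\,\alpha_S(\sigma)\alpha'_x(\sigma)$ for some signs $\alpha_S(\sigma),\alpha'_x(\sigma)$. With probability $\tau$, the message is this $\sigma$, the voter outputs $\alpha'_x(\sigma)$, and we set $w=-\alpha_S(\sigma)$. □

**Theorem 3.** *For every bounded loss, $\Delta_{m,l}(\zeta)\ge\omega_{m,l}(\zeta)/11$.*

*Proof.* Write $\Delta=\Delta_{m,l}(\zeta)$. We apply Lemma 2 three times.

(a) Let $D$ be uniform on two points, let $\tau=0$, and let $g$ take the values $u$ and $u'$ on them. If $\hat p$ is the empirical frequency of the first point, the deviation is $|\zeta(u)-\zeta(u')|\,|\hat p-\frac12|$. Khintchine's inequality gives $\mathbf E|\hat p-\frac12|\ge1/\sqrt{8m}$. Thus $(\sup\zeta-\inf\zeta)/\sqrt m\le3\Delta$.

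(b) Suppose $|u-u'|\le\bar u/(2\sqrt m)$. Let $D$ be uniform on $[2m]$, $\tau=2\bar u$, and $g\equiv I(u>\frac12)$. Let the $\mathbf b_x$ be the standard basis. Let $\mathbf a_S$ be $t$ times the indicator of the observed points, where $|t|\le1/\sqrt m$ and $\tau t/4=u'-u$. Then $W_Q=u'$ on the observed points and $W_Q=u$ on the others, which have mass at least $\frac12$. Thus $|\zeta(u)-\zeta(u')|\le2\Delta$.

(c) Suppose $0<|u-u'|\le l/(2m)$. After exchanging $u$ and $u'$ if necessary, $u''=u+(u'-u)m/l$ lies in $[0,1]$. Let $D$ be non-atomic and $\tau=0$. Let $g=u''$ if $x$ occurs in $S_{\mathbf i}$, and $g=u$ otherwise. Almost surely, $W_Q=u'$ on training points and $W_Q=u$ on a fresh point. Thus $|\zeta(u)-\zeta(u')|\le\Delta$.

Every $v$ within $\bar u/\sqrt m$ of $u$ has $\bar v\ge\frac34\bar u$. A move of length at most $\varrho(u)$ from $u$ therefore splits into at most three moves of type (b) and two of type (c). Hence $\omega_{m,l}(\zeta)\le6\Delta+2\Delta+3\Delta$. □

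In our notation, the losses of Germain et al. (2011) have the form $\sum_ka_k(2u-1)^k$ with $a_k\ge0$. Their expansion into products of voters shows that Theorem 3 is tight for each such loss.

**Proposition 4.** *Let $\zeta(u)=\sum_ka_k(2u-1)^k$ be a polynomial with $a_k\ge0$, and put*
$$V=\sum_{k\ge1}a_k\Big(\frac1{\sqrt m}+\min\Big\{1,\frac{kl}m\Big\}\Big).$$
*Then $V/22\le\omega_{m,l}(\zeta)/11\le\Delta_{m,l}(\zeta)\le2V$.*

*Proof.* Since $|w|\le1$, the deviation of $(2W_Q-1)^k$ is at most the average, over $k$ independent draws $h_1,\dots,h_k$ from $P$, of the absolute deviation of $\prod_iyh_i(x)$. This bound does not involve $Q$. Condition on the $k$ voters and on the at most $kl$ examples that they use. Those examples contribute at most $2\min\{1,kl/m\}$. The others remain i.i.d. and contribute at most $1/\sqrt m$ in expectation. Thus $\Delta_{m,l}(\zeta)\le2V$.

For the first inequality, note that
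$$\omega_{m,l}(\zeta)\ge\zeta(1)-\zeta(1-l/m)+\frac{\zeta(1)-\zeta(\frac12)}{\sqrt m},$$
and that $1-(1-2l/m)^k\ge\frac12\min\{1,kl/m\}$. □

To prove upper bounds for general losses, we first smooth them. For $\beta\ge0$, let $\Phi_\beta$ be the set of functions $\phi:[0,\infty)\to[-1,1]$ that vanish on $[\frac12,\infty)$ and satisfy
$$|\phi(u)-\phi(v)|\le\Big|\ln\frac{u+\beta}{v+\beta}\Big| .$$
When $\beta=0$, this last condition is required only for $u,v>0$.

**Lemma 5.** *With $\beta=l/\sqrt m$, every bounded loss satisfies*
$$\Delta_{m,l}(\zeta)\le\omega_{m,l}(\zeta)\Big(8+2\sqrt m\sup_{\phi\in\Phi_\beta}\Delta_{m,l}(\phi)\Big).$$

*Proof.* Write $\omega=\omega_{m,l}(\zeta)$. We may assume that $\omega>0$ and $\zeta(\frac12)=0$. Then $\zeta(u)=\zeta(\min(u,\frac12))+\zeta(\max(u,\frac12))$. Replacing $w$ by $-w$ turns $W_Q$ into $1-W_Q$, so it suffices to bound the deviation of the first summand by half the stated quantity.

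Put $u_0=\frac12$ and $u_{i+1}=u_i-\varrho(u_i)$ for as long as this is positive. Let $\tilde\zeta$ interpolate $\zeta$ linearly between these points. If the sequence stops, extend $\tilde\zeta$ as a constant down to 0. Otherwise $l=0$ and $u_i\to0$, and we put $\tilde\zeta(0)=\zeta(0)$.

On $[0,\frac12]$ we have $|\tilde\zeta-\zeta|\le2\omega$ and $|\tilde\zeta|\le\sqrt m\,\omega$. The slope of $\tilde\zeta$ at $u$ is at most $\omega/\varrho(u)=\sqrt m\,\omega/(u+\beta)$ in absolute value. Hence $\phi=\tilde\zeta/(\sqrt m\,\omega)$, extended by zero, belongs to $\Phi_\beta$. The first summand has optimal deviation at most $4\omega+\sqrt m\,\omega\,\Delta_{m,l}(\phi)$. □

### 2.1. The Case of Data-Independent Voters

**Theorem 6.** *For every bounded loss, $\omega_{m,0}(\zeta)/11\le\Delta_{m,0}(\zeta)\le C\,\omega_{m,0}(\zeta)$.*

The proof rests on the fact that Equation (1) is a distance between the posterior and the example. It also needs a contraction inequality that holds at all distance scales at once. The closest result we know bounds the complexity of Gaussian kernels uniformly over their bandwidth (Ying & Campbell, 2010). The function in the next lemma may oscillate at every scale.

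**Lemma 7.** *Let $\phi\in\Phi_0$, let $\xi_1,\dots,\xi_n$ be points of a Hilbert space, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. With $v$ ranging over the whole space,*
$$\mathbf E\sup_v\Big|\sum_{j=1}^n\epsilon_j\,\phi(\|v-\xi_j\|^2)\Big|\le C\sqrt n .$$

*Proof.* Applying the contraction principle at each scale and summing would lose a factor depending on the number of scales. Claim 1 avoids this loss as long as $v$ stays near a fixed anchor, relative to the scale. Claim 2 shows that few anchors are needed. We then sum over the number of points near $v$, instead of over scales.

For $k\in\mathbb Z$, put $r_k=8^k$ and $f_{v,k}(j)=\phi(\max\{\|v-\xi_j\|^2,r_k^2\})$. For a point $a$, let
$$\mathcal F_a=\{f_{v,k}:k\in\mathbb Z,\ \|v-a\|\le24r_k\}.$$

**Claim 1.** For any $a$ and any $J\subseteq[n]$, $\ \mathbf E\sup_{f\in\mathcal F_a}|\sum_{j\in J}\epsilon_jf(j)|\le C\sqrt{|J|}$.

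*Proof of Claim 1.* Translate so that $a=0$, and put $t_j=\|\xi_j\|$. Define
$$g_{v,k}(j)=\begin{cases}\phi(t_j^2)&\text{if }t_j>r_k,\\ \phi(\max\{\|v\|^2,r_k^2\})&\text{if }t_j\le r_k.\end{cases}$$
Order $J$ by $t_j$ and apply Doob's maximal inequality once in each direction. This gives $\mathbf E\sup_{v,k}|\sum_{j\in J}\epsilon_jg_{v,k}(j)|\le4\sqrt{|J|}$.

It remains to bound $e_{v,k}=f_{v,k}-g_{v,k}$, which vanishes where $t_j=0$. Let
$$J_i=\{j\in J:r_{i-1}<t_j\le r_i\},\qquad X_{i,k}=\sup_{\|v\|\le24r_k}\Big|\sum_{j\in J_i}\epsilon_je_{v,k}(j)\Big| .$$
We show that
$$\|X_{i,k}\|_{L^2}\le C\,8^{-|i-k|/2}\sqrt{|J_i|}. \tag{2}$$

The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) states that applying $\Lambda$-Lipschitz maps $G_j$ with $G_j(0)=0$ to the coordinates multiplies the $L^2$ norm of such a supremum by at most $2\Lambda$. For fixed numbers $|b_j|\le A$, it gives
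$$\Big\|\sup_{|c|\le A,\ \|v\|\le24r_k}\Big|\sum_{j\in J_i}\epsilon_jG_j\big(b_j+c-2\langle v,\xi_j\rangle\big)\Big|\Big\|_{L^2}\le C\Lambda(A+r_kr_i)\sqrt{|J_i|}. \tag{3}$$

Suppose $i>k$. For $j\in J_i$ we have $r_k<t_j\le25\max\{\|v-\xi_j\|,r_k\}$. Thus $e_{v,k}(j)=G_j(\|v\|^2-2\langle v,\xi_j\rangle)$, where
$$G_j(x)=\phi\big(\max\{t_j^2+x,\ r_k^2,\ t_j^2/625\}\big)-\phi(t_j^2).$$
Equation (3), with $\Lambda=C/r_i^2$ and $A=576r_k^2$, gives the bound $C8^{k-i}\sqrt{|J_i|}$.

Suppose $i\le k$. The function $F(x)=\phi(\max\{x,r_k^2\})$ is $r_k^{-2}$-Lipschitz. Split the range of $\|v\|^2$ into $576\cdot8^{k-i}$ intervals of length $A=r_ir_k$. On the interval starting at $c_0$, write $\|v\|^2=c_0+c$ and $G(x)=F(c_0+x)-F(c_0)$. Then
$$e_{v,k}(j)=G\big(t_j^2+c-2\langle v,\xi_j\rangle\big)-G(c),$$
where $t_j^2\le A$ and $|G(c)|\le8^{i-k}$. By Equation (3), the supremum over this interval has $L^2$ norm at most $C8^{i-k}\sqrt{|J_i|}$. Summing squares over the intervals proves Equation (2).

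Finally, Young's convolution inequality gives
$$\mathbf E\sup_k\sum_iX_{i,k}\le\Big(\sum_k\Big(\sum_i\|X_{i,k}\|_{L^2}\Big)^2\Big)^{1/2}\le C\sqrt{|J|}.$$
This proves Claim 1.

**Claim 2.** For each integer $p\ge0$ with $2^p\le n$, there is a set $\mathcal A_p$ of at most $n/2^p$ points with the following property. If at least $2^p$ of the $\xi_j$ lie within $r$ of $v$, then some $a\in\mathcal A_p$ lies within $3r$ of $v$.

*Proof of Claim 2.* This is a density net in the sense of Chan et al. (2006). For as long as possible, select a set of $2^p$ unused indices whose points have the smallest diameter, and put one of its points in $\mathcal A_p$. Any $2^p$ indices whose points lie within $r$ of $v$ meet a selected set. The first set they meet has diameter at most $2r$, so its anchor lies within $3r$ of $v$. This proves Claim 2.

For $0\le p\le q\le\log_2n$ and $a\in\mathcal A_p$, let $J(a,q)$ index the $\min\{n,2^{q+1}\}$ points nearest to $a$. Put
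$$Y_{a,p,q}=\sup\Big\{\Big|\sum_{j\in J(a,q)}\epsilon_jd(j)\Big|:\ d\in\mathcal F_a-\mathcal F_a,\ \sum_jd(j)^2\le2^{p+3}\Big\},$$
and let $Y_q=\max_{p\le q}\max_{a\in\mathcal A_p}Y_{a,p,q}$. By Claim 1, $\mathbf EY_{a,p,q}\le C2^{q/2}$. A convex $\Lambda$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8\Lambda^2)}$ (Boucheron et al., 2013, Theorem 6.10). Applying this with $\Lambda^2=2^{p+3}$ yields
$$\mathbf EY_q\le C2^{q/2}+C\sum_{p\le q}\sqrt{2^p\ln(en/2^p)}\le C\sqrt{2^q\ln(en/2^q)} .$$
Consequently, $\sum_q\mathbf EY_q\le C\sqrt n$.

Now fix $v$, and let $N_k$ count the points within $r_k$ of $v$. Choose $k_-<k_+$ so that $r_{k_-}$ is below every non-zero distance $\|v-\xi_j\|$ and $N_{k_+}=n$. Write
$$f_{v,k_-}=f_{v,k_+}+\sum_{k_-<k\le k_+}(f_{v,k-1}-f_{v,k}).$$
The terms with $N_k=0$ vanish. Group the others by the pair $(p,q)=(\lfloor\log_2N_k\rfloor,\lfloor\log_2N_{k+1}\rfloor)$. Since $N_k$ is non-decreasing, each group is an interval $[k_1,k_2]$. Each $q$ occurs in at most two groups, one with $p=q$ and one with $p<q$.

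The sum over a group is $d=f_{v,k_1-1}-f_{v,k_2}$. It has three properties.

- Claim 2 gives $a\in\mathcal A_p$ with $\|v-a\|\le3r_{k_1}=24r_{k_1-1}$. Hence $d\in\mathcal F_a-\mathcal F_a$.
- Its support has at most $N_{k_2}<2^{p+1}$ points. Hence $\sum_jd(j)^2\le2^{p+3}$.
- Its support lies in the ball of radius $4r_{k_2}$ around $a$. This ball lies within $7r_{k_2}$ of $v$, so it contains at most $N_{k_2+1}<2^{q+1}$ points. Hence the support lies in $J(a,q)$.

Therefore $|\sum_j\epsilon_jd(j)|\le Y_q$. Moreover, $f_{v,k_+}$ is constant, and $f_{v,k_-}(j)=\phi(\|v-\xi_j\|^2)$ unless $\xi_j=v$. So for every $v$,
$$\Big|\sum_j\epsilon_j\phi(\|v-\xi_j\|^2)\Big|\le\Big|\sum_j\epsilon_j\Big|+2\sum_qY_q+2\max_\xi\Big|\sum_{j:\xi_j=\xi}\epsilon_j\Big| .$$
The last maximum is over disjoint sets of indices, so its second moment is at most $n$. Taking expectations proves the lemma. □

*Proof of Theorem 6.* Map each function $f$ from voters to $[-1,1]$ to the indicator of $\{(h,t):t\le f(h)\}$ in $L^2(P\otimes\mathrm{Unif}[-1,1])$. By Equation (1), $W_Q(z)$ is the squared distance between the images of $w$ and of $h\mapsto yh(x)$. Hence, for any $n$ examples that are independent of the voters and of $P$, symmetrization and Lemma 7 give
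$$\mathbf E\sup_Q\Big|\phi_D^Q-\frac1n\sum_{j=1}^n\phi(W_Q(z_j))\Big|\le\frac C{\sqrt n}\qquad\text{for all }\phi\in\Phi_0. \tag{4}$$
Take $n=m$ and apply Lemma 5. The lower bound is Theorem 3. □

It follows that a bounded loss has $\Delta_{m,0}(\zeta)=O(1/\sqrt m)$ if and only if $|\zeta(u)-\zeta(u')|=O(|u-u'|/\bar u)$ for $|u-u'|\le\bar u/4$. For necessity, use the largest $m$ with $|u-u'|\le\bar u/\sqrt m$. This condition says that $\zeta$ is Lipschitz in $\ln\frac u{1-u}$ on $(0,1)$.

**Remark 8.** *Alignment cannot be replaced by a constant bound on the KL divergence. Let $D$ be uniform on $[2m]$, let $h_x$ be correct only at $x$, and let $P$ be uniform on the voters $\pm h_x$. The posterior that is uniform on the $h_x$ with $x$ unobserved has $\mathrm{KL}(Q\|P)\le\ln4$. It has $W_Q=1$ on $S$ and $1-1/m\le W_Q\le1-1/(2m)$ elsewhere. The loss $(2u-1)^m$ then has deviation at least $\frac12(1-1/e)$. For aligned posteriors, Proposition 4 gives at most $2/\sqrt m$.*

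### 2.2. Overfitting with Compression Size as Small as One

For $l\ge1$, define
$$L=\max\{l,\sqrt m\},\qquad\kappa=m^2/L^3 .$$
Thus $\kappa=\sqrt m$ when $l\le\sqrt m$, and $\kappa\ge1$ exactly when $l\le m^{2/3}$.

A training example is used by voters of total weight at most $l/m$. One might therefore expect Theorem 6 to extend to all $l$, with $\omega_{m,l}$ in place of $\omega_{m,0}$. The next theorem shows that it does not.

**Theorem 9.** *Let $1\le l\le m^{2/3}$. There is a 1-Lipschitz loss $\zeta$, depending on $m$ and $l$, such that*
$$\omega_{m,l}(\zeta)\le5\,\frac lm\qquad\text{and}\qquad\Delta_{m,l}(\zeta)\ge\frac{\kappa^{1/5}}{5000}\cdot\frac lm .$$
*The second inequality holds already for $\mathbf E_S[\zeta_D^Q-\zeta_S^Q]$, for a suitable choice of aligned $Q$ as a function of $S$.*

*Proof.* Each input is a list of $s$ hash values, as in a count-min sketch (Cormode & Muthukrishnan, 2005). A voter checks whether the input collides with its compression sequence. On a fresh input, the average answer is nearly a sum of $s$ bucket counts, and the posterior can round each count to a grid. A training input collides with itself in all $s$ coordinates, but these collisions are counted only once. This displaces it by half a period of the grid.

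Let $s=\lceil8\kappa^{1/5}\rceil\le9\kappa^{1/5}$ and $B=\lceil4Ls\rceil\le5Ls$. Let $D$ be uniform on $\mathcal X=[B]^s$. Let $K(x,x')$ count the coordinates on which $x$ and $x'$ agree, and put
$$G_S(x)=\Pr_{|\mathbf i|=l}\big(K(x_i,x)\ge1\text{ for some }i\in\mathbf i\big).$$
For every $x$, the probability that $K(x_i,x)\ge1$ is the same number $\pi\le s/B\le1/(4L)$. Define
$$\theta=1-(1-\pi)^l\le\frac l{4L},\qquad\rho=(1-\pi)^{l-1}\in[\tfrac34,1],$$
$$A_S(x)=\theta-\frac{\rho ls}B+\frac{\rho l}m\sum_{i=1}^mK(x_i,x).$$

**Claim 1.** For a fresh input $x$ and a training input $x_j$,
$$\mathbf E\,|G_S(x)-A_S(x)|\le\frac lm,\qquad\mathbf E\,\Big|G_S(x_j)-A_S(x_j)+\frac{\rho ls}m\Big|\le\frac{2l}m .$$

*Proof of Claim 1.* Fix $x$, and let $G$ be computed from $n\in\{m-1,m\}$ examples independent of $x$. Put $K_i=K(x_i,x)$ and $\chi_i=I(K_i\ge1)$. Then $G$ is a U-statistic with kernel $1-\prod_{i\in\mathbf i}(1-\chi_i)$. Its Hoeffding decomposition (Hoeffding, 1948) is
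$$G=\theta+\frac{\rho l}n\sum_i(\chi_i-\pi)+R,$$
where $R$ collects the orthogonal components of order at least two. The component of order $c$ has $\binom lc/\binom nc\le(l/n)^c$ times the variance of the corresponding component of the kernel. The kernel has variance at most $\frac14$, so $\mathbf E|R|\le l/(2n)$.

Next, $\mathbf E(K_i-\chi_i)^2\le\mathbf EK_i(K_i-1)\le(s/B)^2$. Replacing each $\chi_i-\pi$ by $K_i-s/B$ therefore adds an error of mean absolute value at most $l/(4L\sqrt n)\le l/(4n)$. Hence
$$\mathbf E\,\Big|G-\theta+\frac{\rho ls}B-\frac{\rho l}n\sum_iK_i\Big|\le\frac{3l}{4n}. \tag{5}$$
Taking $n=m$ proves the first inequality.

For the second, restrict to index sets that avoid $j$. This changes $G_S(x_j)$ by at most $l/m$. Equation (5) with $n=m-1$ contributes at most $0.8\,l/m$. Replacing $\frac1{m-1}$ by $\frac1m$ in front of the sum contributes at most $\frac lm\cdot\frac sB\le\frac l{16m}$. The term of $A_S(x_j)$ still missing is $\frac{\rho l}mK(x_j,x_j)=\frac{\rho ls}m$. This proves Claim 1.

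Put $\eta=10^{-4}$, $\tau=l/(2L)\le\frac12$ and $\gamma=\eta\rho ls/m$.

**Claim 2.** We have $\gamma\le\tau$. Moreover, there are a reconstruction function and a symmetric prior such that, for every $S$, some aligned $Q$ satisfies, for all $x$,
$$W_Q(x)-\eta\big(G_S(x)-A_S(x)\big)\in\gamma+2\gamma\mathbb Z\qquad\text{and}\qquad W_Q(x)\le\eta G_S(x)+\tau .$$

*Proof of Claim 2.* The function $A_S$ is additive in the coordinates $x^1,\dots,x^s$ of $x$. We can therefore write
$$\eta A_S(x)+\frac\tau2-\gamma=\sum_{t=1}^s\psi_t(x^t).$$
For each $(t,e)\in[s]\times[B]$, choose $c_{t,e}\in[-\gamma,\gamma]$ with $\psi_t(e)+c_{t,e}\in2\gamma\mathbb Z$.

Let $\mathbf b_x\in\mathbb R^{[s]\times[B]}$ equal $1/\sqrt s$ at the positions $(t,x^t)$ and zero elsewhere. Let $\mathbf a_S=(4\sqrt s/\tau)\,c$. Then $\|\mathbf b_x\|=1$, and since $\gamma/\tau\le2\eta sL/m$,
$$\|\mathbf a_S\|^2\le16s^2B\,\frac{\gamma^2}{\tau^2}\le\frac{320\,\eta^2s^5}\kappa\le320\cdot9^5\eta^2<1 .$$
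These inequalities also show that $\gamma\le\tau$. Apply Lemma 2 with $g$ equal to $\eta/(1-\tau)$ times the indicator of a collision. We obtain
$$W_Q(x)=\eta G_S(x)+\frac\tau2+\sum_tc_{t,x^t},$$
where the last sum is at most $\tau/4$ in absolute value. This proves Claim 2.

Now define the 1-Lipschitz loss
$$\zeta(u)=\min\big\{\operatorname{dist}(u,2\gamma\mathbb Z),\ \max\{3\tau-u,0\}\big\}.$$
It equals $\operatorname{dist}(u,2\gamma\mathbb Z)$ for $u\le2\tau$. On a fresh input, Markov's inequality gives $\Pr(W_Q>2\tau)\le\eta\theta/\tau\le\eta/2$. The two claims then yield
$$\mathbf E\,\zeta_D^Q\ge\gamma-\frac{\eta l}m-\frac{\eta\gamma}2,\qquad\mathbf E\,\zeta_S^Q\le\frac{2\eta l}m .$$
Since $\gamma\ge6\eta\kappa^{1/5}l/m\ge6\eta l/m$, the difference is at least $\gamma/3\ge2\eta\kappa^{1/5}l/m$, as required.

It remains to bound the modulus. Suppose that $|u-u'|\le\varrho(u)$ and $\zeta(u)\ne\zeta(u')$. Then $\min(u,u')<3\tau$, so $u\le3\tau+u/4+l/m$, that is, $u\le4\tau+\frac43l/m$. Since $\tau/\sqrt m\le l/(2m)$, it follows that $|\zeta(u)-\zeta(u')|\le\varrho(u)\le4l/m$. Finally, $(\sup\zeta-\inf\zeta)/\sqrt m\le\tau/\sqrt m\le l/m$. □

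For $\sqrt m\le l\le m^{2/3}$, Theorem 9 gives a 1-Lipschitz loss with deviation at least of order $l^{2/5}m^{-3/5}$. By Proposition 4, the linear loss has optimal deviation of order $l/m$ in this range. Thus, under sample compression, a bound for the linear loss cannot be transferred to Lipschitz losses by multiplying it by the Lipschitz constant. The construction uses message-dependent weights, so it does not apply to the *strongly* aligned posteriors used in the algorithm of Germain et al. (2011).

### 2.3. An Upper Bound for Every Compression Size

We now show that the threshold $m^{2/3}$ in Theorem 9 is sharp. The proof holds out a random set of examples, which changes the vote very little. Stability of this kind was used for one held-out example by Soloff et al. (2024), and for many by Blanc (2023). We need the following standard spectral fact.

**Lemma 10.** *Let $(\mathbf i,T)$ be a uniform pair of disjoint subsets of $[m]$, of sizes $k$ and $n$, with $k,n<m$. For every real function $F$,*
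$$\operatorname{Var}\big(\mathbf E[F(\mathbf i)\mid T]\big)\le\frac{kn}{(m-k)(m-n)}\operatorname{Var}F(\mathbf i).$$

*Proof.* We may assume $k,n\ge1$. Let $U_a$ send a function on $a$-sets to its average over the $a$-subsets of each $(a+1)$-set. With respect to the uniform measures,
$$U_a^*U_a=\frac{(m-a)\,\mathrm{Id}+J}{(a+1)(m-a)},$$
where $J$ is the adjacency matrix of the Johnson graph. The second largest eigenvalue of $J$ is $(a-1)(m-a-1)-1$ (Brouwer et al., 1989, Section 9.1). So $U_a$ multiplies variances by at most $\frac a{a+1}\cdot\frac{m-a-1}{m-a}$. The conditional expectation is $U_{m-n-1}\cdots U_kF$, evaluated at the complement of $T$, and the product of these factors telescopes. □

**Theorem 11.** *For $1\le l\le m/2$ and every bounded loss,*
$$\Delta_{m,l}(\zeta)\le C\,(1+\kappa^{1/4})\,\omega_{m,l}(\zeta).$$

*Proof.* Put $\beta=l/\sqrt m$ and $\mu=\max\{1,\beta\}$, so that $\kappa=\sqrt m/\mu^3$. By Lemma 5, it suffices to prove $\Delta_{m,l}(\phi)\le C(1+\kappa^{1/4})/\sqrt m$ for $\phi\in\Phi_\beta$.

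Such a $\phi$ is $1/\beta$-Lipschitz, and $\mu\phi\in\Phi_0$. It also satisfies
$$|\phi(v)-\phi(u)|\le\frac{4|v-u|}{u+\beta}. \tag{6}$$
This follows from the slope bound if $|v-u|\le(u+\beta)/2$, and from $|\phi|\le1$ otherwise.

Let $T$ be a uniform subset of $[m]$ of size $n$, where $1\le n\le m/2$. Define $W_T$ by Equation (1), with the same $w$ and the same law of $|\mathbf i|$, but with $\mathbf i$ uniform among the sets of that size that avoid $T$. Write $W=W_Q$. Then
$$\begin{aligned}\phi_D^Q-\phi_S^Q={}&\mathbf E_T\mathop{\mathbf E}_{z\sim D}\big[\phi(W(z))-\phi(W_T(z))\big]\\&+\mathbf E_T\Big[\mathop{\mathbf E}_{z\sim D}\phi(W_T(z))-\frac1n\sum_{j\in T}\phi(W_T(z_j))\Big]\\&+\mathbf E_T\,\frac1n\sum_{j\in T}\big[\phi(W_T(z_j))-\phi(W(z_j))\big].\end{aligned}$$

For the first term, fix $S$, $w$ and $z$. The contribution $F(\mathbf i)$ of an index set to Equation (1) lies in $[0,1]$, so its variance is at most its mean. Apply Lemma 10 for each size and then Jensen's inequality over sizes. With $\lambda=2\sqrt{ln}/m$, we get
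$$\mathbf E_T\big(W_T(z)-W(z)\big)^2\le\lambda^2W(z).$$
Since $\sqrt u/(u+\beta)\le1/\sqrt{\beta\mu}$ on $[0,1]$, Equation (6) bounds the first term by $4\lambda/\sqrt{\beta\mu}$ in absolute value.

For the third term, note that $|W(z_j)-W_{\{j\}}(z_j)|\le l/m$. This changes $\phi$ by at most $1/\sqrt m$. Given $j\in T$, the set $T\setminus\{j\}$ is uniform in $[m]\setminus\{j\}$. We may therefore compare $W_T$ with $W_{\{j\}}$ as above, because
$$\frac{l(n-1)}{(m-1-l)(m-n)}\le\frac{ln}{(m-l)(m-n)}\le\lambda^2 .$$
The third term is thus at most $1/\sqrt m+4\lambda/\sqrt{\beta\mu}$ in absolute value. These two bounds hold for every $S$ and every $Q$.

For the second term, move the supremum over $Q$ inside $\mathbf E_T$, and condition on the examples outside $T$. The voters of $W_T$ and their prior are then independent of the examples in $T$. Equation (4), applied to $\mu\phi$, bounds the expected supremum by $C/(\mu\sqrt n)$.

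Altogether,
$$\Delta_{m,l}(\phi)\le\frac1{\sqrt m}+\frac{16\sqrt n}{m^{3/4}\sqrt\mu}+\frac C{\mu\sqrt n}.$$
Take $n=\lfloor m^{3/4}/\sqrt\mu\rfloor$, which lies in $[1,m/2]$. The last two terms are then at most $Cm^{-3/8}\mu^{-3/4}=C\kappa^{1/4}/\sqrt m$. □

Theorems 3, 6, 9 and 11 together give the following.

**Corollary 12.** *Let $R(m,l)$ be the supremum of $\Delta_{m,l}(\zeta)/\omega_{m,l}(\zeta)$ over all non-constant bounded losses. Then $1/11\le R(m,0)\le C$, and for $1\le l\le m/2$,*
$$\frac{1+\kappa^{1/5}}C\le R(m,l)\le C\,(1+\kappa^{1/4}).$$
*Hence $R$ is bounded on a set of pairs $(m,l)$ if and only if there is $c>0$ such that every pair in the set has $l=0$ or $l\ge c\,m^{2/3}$.*

We do not know the exact exponent of $\kappa$ between $1/5$ and $1/4$, nor whether Theorem 11 holds for priors that are not symmetric.
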